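# HOW SIMPLY CAN SCORE-BASED DATA VALUATION FAIL?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley and leave-one-out (LOO) scores are often used to decide which training points to keep. Patel et al. (2026) proved that keeping the $k$ highest-scoring points can recover only an $O(1/k)$ fraction of the optimal value, even when the valuation is monotone and submodular. We give a simpler proof of this theorem, with stronger bounds. A single instance with three kinds of points defeats both rules, and both selected sets can be read from a three-row table. The earlier analysis of random tie-breaking is no longer needed, and the dataset shrinks from more than $k^5$ points to $k^2+2k$, which is asymptotically optimal. We also give a short proof of the companion guarantee for curvature $\kappa$, with the sharp factor $1-\kappa$ for both scores.

## 1 Introduction

Anyone who buys, prunes, or audits training data needs to compare the worth of individual examples. Two standard measures are the leave-one-out (LOO) score (Cook & Weisberg, 1982) and the Shapley score (Shapley, 1953; Ghorbani & Zou, 2019). Under a budget of $k$ examples, one typically keeps the $k$ highest scorers. For unrestricted valuations, Shapley selection can be no better than random selection (Wang et al., 2024). One might expect more from monotone submodular valuations, for which greedy selection attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978).

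The main negative result of Patel et al. (2026, Theorem 3.1) rules this out for both scores. Their proof uses a nearest-neighbor learner on groups of duplicates, and builds one instance for each score. The LOO instance has $k^5+k^3+k$ points, all with score zero, so the failure comes from random tie-breaking. To quantify it, they bound the probability that a random subset meets a given group, sum this bound over three families of groups, and estimate the result. Bai & Zhi (2026) also analyze tied scores, through an exact occupancy calculation for groups of equal size and weight. In that setting a random subset retains a constant fraction of the optimum, so their gap does not give the theorem.

Our proof makes LOO *strictly prefer* a bad set (Theorem 3.1). We duplicate every valuable point and add $k$ nearly worthless points that have no duplicates. These $k$ points are the only ones with positive LOO scores, so LOO selects them and there is no random subset to analyze. Two groups of valuable points then suffice to mislead Shapley on the same instance.

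The ingredients are known. We take from Patel et al. (2026) the nearest-neighbor coverage model, the calculation of Shapley scores within a group, and the use of $k$ duplicates as a decoy for Shapley. The same calculation appears in Bai & Zhi (2026), and the effect of replication on Shapley payments was studied earlier by Agarwal et al. (2019) and Han et al. (2020). Brajovic et al. (2026, Appendix F.2) observe, on a small clustered dataset, that only the singleton cluster receives a nonzero LOO score. Our contribution is an instance that combines these facts so that the whole theorem follows by inspection.

We then turn to the positive side. For curvature $\kappa$, Patel et al. (2026, Theorem 4.3) use an approximate greedy recursion to obtain the factors $1-e^{-(1-\kappa)}$ for LOO and $1-e^{-(1-\kappa)^2}$ for Shapley. Chi et al. (2026, Theorem 4.4) obtain $(1-\kappa)^2$ for the wider class of semivalues. We observe that classical inequalities give the optimal factor $1-\kappa$ for both scores, with no recursion (Theorem 4.3). The same inequalities show that our counterexample is essentially as small as possible (Proposition 4.4).

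## 2 Preliminaries and Problem Setup

We work in the model of Patel et al. (2026). A *learning instance* consists of a test distribution $\mathcal D$, a real-valued loss $f$, a learner $\mathcal A$ that outputs models in $\mathbb R^d$, and training examples $z_1,\dots,z_n$, with repetitions allowed. Our learner is deterministic. For $T\subseteq[n]$, let $S_T$ denote the examples indexed by $T$. The *value* of $T$ is

$$v(T)\triangleq-\mathbb E_{z\sim\mathcal D}\big[f(\mathcal A(S_T);z)\big]. \tag{1}$$

For $i\notin T$, write $\Delta(i\mid T)\triangleq v(T\cup\{i\})-v(T)$.

**Data selection.** Given a budget $k\le n$, the benchmark is $\mathrm{OPT}_k\triangleq\max_{|T|\le k}v(T)$.

**LOO and Shapley scores.** Let $\pi$ be a uniformly random ordering of $[n]$, and let $P_i^\pi$ be the set of points preceding $i$. The two scores are

$$s_i^{\mathrm{LOO}}\triangleq\Delta(i\mid[n]\setminus\{i\}),\qquad s_i^{\mathrm{Sh}}\triangleq\mathbb E_\pi\big[\Delta(i\mid P_i^\pi)\big]. \tag{2}$$

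**Score-based selection.** For a score vector $s$, put $s(T)\triangleq\sum_{i\in T}s_i$. The top-$k$ rule returns a maximizer of $s(T)$ over $|T|\le k$. We denote its outputs for the two scores by $T_k^{\mathrm{LOO}}$ and $T_k^{\mathrm{Sh}}$. All our results hold under every tie-breaking rule.

**Definition 2.1** (Monotone submodular valuations)**.** *A valuation $v$ is* normalized *if $v(\emptyset)=0$, and* monotone *if every marginal $\Delta(i\mid T)$ is nonnegative. It is* submodular *if $\Delta(i\mid T)\ge\Delta(i\mid U)$ whenever $T\subseteq U$ and $i\notin U$.*

## 3 Three Kinds of Points Defeat Both Scores

The theorem of Patel et al. (2026) says that for every $k\ge2$, $\varepsilon\in(0,1)$ and $M_0>0$, some learning instance has a normalized monotone submodular valuation with

$$\mathrm{OPT}_k\ge k(1-\varepsilon)M_0,\qquad v(T_k^{\mathrm{Sh}})=M_0,\qquad \mathbb E\big[v(T_k^{\mathrm{LOO}})\big]\le 3M_0/k.$$

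The following statement implies it for all $\varepsilon$ at once.

**Theorem 3.1** (Both scores fail on one instance)**.** *For every integer $k\ge2$ and every $M_0>0$, there is a learning instance with $n=k^2+2k$ whose valuation is normalized, monotone and submodular, and for which $\mathrm{OPT}_k\ge kM_0$ and:*

1. *(Shapley.) The set $T_k^{\mathrm{Sh}}$ is unique, and $v(T_k^{\mathrm{Sh}})=M_0$.*
2. *(LOO.) The set $T_k^{\mathrm{LOO}}$ is unique, and $v(T_k^{\mathrm{LOO}})=M_0/k$.*

*The two approximation ratios are therefore at most $1/k$ and $1/k^2$.*

*Proof.* Consider any partition of $[n]$ into groups $G_1,\dots,G_d$ with positive weights $w_1,\dots,w_d$, and let $W=\sum_r w_r$. Let every point of $G_r$ be the example with input $r\in\mathbb R$ and label $r$, and give this example test probability $w_r/W$. The learner is 1-nearest neighbor, predicting $0$ if it has no data. A model is its vector of predictions at $1,\dots,d$. The loss is $-W$ for a correct prediction and $0$ otherwise.

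The prediction at $r$ is correct exactly when the training set meets $G_r$. Hence

$$v(T)=\sum_{r:\,T\cap G_r\ne\emptyset}w_r,\qquad\text{and}\qquad \Delta(i\mid T)=w_r\,\mathbb I\{T\cap G_r=\emptyset\}\quad\text{for } i\in G_r\setminus T. \tag{3}$$

Thus $v(\emptyset)=0$, and the marginals are nonnegative and nonincreasing in $T$, so $v$ is monotone and submodular. By (3), the LOO score of $i\in G_r$ is $w_r$ if $i$ is alone in its group, and $0$ otherwise. Its Shapley score is $w_r/|G_r|$, since each member of $G_r$ is equally likely to come first in $\pi$.

Now take two groups $A$ and $B$, together with $k$ singleton groups whose union we call $C$:

| Point lies in | Size of its group | Weight of its group | Shapley score | LOO score |
|---|---|---|---|---|
| $A$ | $k$ | $M_0$ | $k\cdot M_0/k^2$ | $0$ |
| $B$ | $k^2$ | $(k-1)M_0$ | $(k-1)\cdot M_0/k^2$ | $0$ |
| $C$ | $1$ | $M_0/k^2$ | $M_0/k^2$ | $M_0/k^2$ |

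In each score column, exactly $k$ points attain the maximum, and this maximum is positive. So Shapley selects $A$, of value $M_0$, and LOO selects $C$, of value $M_0/k$. A point of $A$ and a point of $B$ together have value $kM_0$, and this pair is feasible because $k\ge2$. □

Both scores overlook the most valuable group, $B$, because it has too many copies. A second copy is already enough to erase its LOO score, while $k^2$ copies push its Shapley score below that of $A$.

**Remark 3.2** (Approximate scores fail too)**.** *In both columns, the selected points lead all others by at least $M_0/k^2$. The selected sets therefore stay the same if each score is estimated with additive error less than $M_0/(2k^2)$.*

## 4 How Bad Can the Scores Be? One Chain of Inequalities Gives Sharp Bounds

The proof of the main theorem is complete. We now ask whether two features of the instance are necessary: its complete redundancy and its quadratic size. Redundancy is measured by curvature (Conforti & Cornuéjols, 1984).

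**Definition 4.1** (Curvature)**.** *The curvature of a normalized monotone submodular $v$ is the least $\kappa\in[0,1]$ such that $\Delta(i\mid[n]\setminus\{i\})\ge(1-\kappa)\Delta(i\mid\emptyset)$ for all $i$.*

The next lemma collects known facts. The bounds on the sum of LOO scores are standard in work on curvature (Iyer et al., 2013; Sviridenko et al., 2017). The bound $s^{\mathrm{Sh}}(T)\le v(T)$ is the submodular form of the theorem that the Shapley value of a convex game lies in its core (Shapley, 1971).

**Lemma 4.2** (Total scores track set values)**.** *Let $v$ be normalized, monotone and submodular, with curvature $\kappa$. Then $s^{\mathrm{Sh}}([n])=v([n])$, and every $T\subseteq[n]$ satisfies*

$$(1-\kappa)\,v(T)\le s^{\mathrm{LOO}}(T)\le s^{\mathrm{Sh}}(T)\le v(T). \tag{4}$$

**Theorem 4.3** (The sharp curvature guarantee)**.** *Under the same assumptions, both $v(T_k^{\mathrm{LOO}})$ and $v(T_k^{\mathrm{Sh}})$ are at least $(1-\kappa)\mathrm{OPT}_k$. For each $k$ and $\kappa$, neither rule guarantees a larger factor over all such valuations.*

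**Proposition 4.4** (Shapley failure needs many points)**.** *Under the same assumptions, $v(T_k^{\mathrm{Sh}})\ge\frac kn\,\mathrm{OPT}_k$.*

*Proof sketch.* The lemma follows by telescoping marginals along an ordering. It shows that the selected set is worth at least its total score. Comparing this score with that of an optimal set gives the guarantee in the theorem. Comparing it with the average score of a $k$-set gives the proposition. Appendix A contains the full proofs and the matching example. □

Since $1-\kappa\ge1-e^{-(1-\kappa)}\ge1-e^{-(1-\kappa)^2}$, Theorem 4.3 implies both curvature guarantees of Patel et al. (2026). Proposition 4.4 shows that $v(T_k^{\mathrm{Sh}})=M_0$ and $\mathrm{OPT}_k\ge k(1-\varepsilon)M_0$ force $n\ge(1-\varepsilon)k^2$. An instance that works for every $\varepsilon$ thus needs at least $k^2$ points, and ours has $k^2+2k$.

## 5 Discussion

When every LOO score is zero, a favorable tie-breaking rule returns an optimal set. Theorem 3.1 shows that better tie-breaking cannot repair LOO in general, because the score can rank nearly worthless points strictly above all valuable ones. Theorem 4.3 quantifies how much reducing redundancy helps: at curvature $\kappa$, the worst-case ratio of either rule is exactly $1-\kappa$. Our arguments concern top-$k$ selection under submodularity. We have not revisited the separate results of Patel et al. (2026) on proportional sampling or on non-submodular valuations.

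## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

*Proof.* Fix an ordering $\pi$. Adding the points of $T$ in this order gives

$$v(T)=\sum_{i\in T}\Delta(i\mid P_i^\pi\cap T).$$

For each $i\in T$, submodularity and the definition of $\kappa$ give

$$(1-\kappa)\Delta(i\mid P_i^\pi\cap T)\le(1-\kappa)\Delta(i\mid\emptyset)\le s_i^{\mathrm{LOO}}\le\Delta(i\mid P_i^\pi)\le\Delta(i\mid P_i^\pi\cap T).$$

Summing over $i\in T$ and averaging over $\pi$ proves (4). When $T=[n]$, the last inequality is an equality, so $s^{\mathrm{Sh}}([n])=v([n])$. □

### A.2 Proof of Theorem 4.3

*Proof.* **Guarantee.** Let $s$ be either score, let $T_k$ be the set it selects, and let $O$ attain $\mathrm{OPT}_k$. By (4) and the choice of $T_k$,

$$v(T_k)\ge s(T_k)\ge s(O)\ge(1-\kappa)\,v(O).$$

**Sharpness.** We add a linear term to a coverage function, a device for controlling curvature also used by Sviridenko et al. (2017). Fix $\delta>0$ and an integer $m\ge2$ with $\kappa/m<\delta$. Partition the ground set into $k$ groups $G_1,\dots,G_k$ of size $m$ and a set $C$ of size $k$. Define

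$$v(T)=(1-\kappa)|T|+\kappa\,\big|\{r:T\cap G_r\ne\emptyset\}\big|+\delta\,|T\cap C|.$$

A point of $G_r$ has marginal $1-\kappa+\kappa\,\mathbb I\{T\cap G_r=\emptyset\}$, and a point of $C$ has constant marginal $1-\kappa+\delta$. Hence $v$ is normalized, monotone and submodular, with curvature exactly $\kappa$.

Points of $G_r$ have LOO score $1-\kappa$ and Shapley score $1-\kappa+\kappa/m$. Points of $C$ have the larger score $1-\kappa+\delta$ under both rules. Both rules therefore select $C$, of value $k(1-\kappa+\delta)$. One point from each group gives value $k$, so both ratios are at most $1-\kappa+\delta$. Letting $\delta\to0$ completes the proof. □

### A.3 Proof of Proposition 4.4

*Proof.* The $k$ largest of $n$ scores sum to at least $k/n$ times the total. By Lemma 4.2 and monotonicity,

$$v(T_k^{\mathrm{Sh}})\ge s^{\mathrm{Sh}}(T_k^{\mathrm{Sh}})\ge\frac kn\,s^{\mathrm{Sh}}([n])=\frac kn\,v([n])\ge\frac kn\,\mathrm{OPT}_k.\qquad\square$$
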